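# Online Envy Minimization with High Confidence: From I.I.D. to Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online allocation of $T$ indivisible items to $n$ additive agents. All values are drawn independently from one distribution on $[0,1]$, which an adversary may choose as a function of the known horizon $T$. Halpern, Psomas, Verma, and Xie showed that the final envy can be kept at most $c+1$ with probability $1-O(T^{-c/2})$. We ask how small the failure probability can be made.

We prove that, for the worst distribution, the optimal probability of envy exceeding $c$ is $T^{-\Theta(nc^2)}$. This holds for all $n\ge2$ and $c\ge3$ once $T$ exceeds a fixed power of $nc$, and the algorithm does not know the distribution. The proof reduces the i.i.d. adversary to an *adaptive* adversary with few items. For two agents the reduction is tight up to one unit of envy. We solve the two-agent adaptive game asymptotically: its value with $k$ items is $\zeta\sqrt k+O(\log k)$, where $\zeta\approx0.612$. Hence the two-agent failure exponent is $(1+o(1))c^2/\zeta^2$ when $c\to\infty$ and $c=T^{o(1)}$.

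For fixed $n$ we prove two further results. An online algorithm achieves envy-freeness up to one item, and exact envy-freeness when $n$ divides $T$, with probability $1-\tilde O(1/T)$. If the agents' values for an item may be correlated, constant envy with polynomially small failure probability is impossible.

## 1 Introduction

A sequence of $T$ indivisible items must be divided among $n$ agents. When item $t$ arrives, we learn each agent's value $v_{i,t}\in[0,1]$ and must choose its recipient for good. The aim is to end with little *envy*, the largest amount by which an agent prefers another bundle to her own.

What is achievable depends on the source of the values. An adaptive adversary, who sees past decisions, can force envy of roughly $\sqrt T$ [Benadè et al., 2024b]. Halpern et al. [2025] study a much weaker i.i.d. adversary, who only chooses a distribution from which every $v_{i,t}$ is drawn. The distribution may depend on $T$, so rare values matter and the law of large numbers does not settle the problem. For fixed $n$ and every positive integer $c$, they obtain envy at most $c+1$ with probability $1-O(T^{-c/2})$. This separates envy minimization from online discrepancy, which is $\Omega(\sqrt{\log T/\log\log T})$ in the corresponding model.

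Their theorem trades envy for confidence, and it comes with no lower bound. Must the failure probability be polynomial in $T$? If so, how does its exponent depend on the allowed envy and on the number of agents? We answer these questions, and find that the answer is governed by the adaptive adversary.

### 1.1 Our results

Let $\delta_n(T,c)$ be the smallest achievable probability of ending with envy above $c$, for the worst distribution. Our main result (Theorem 4) is that
$$\delta_n(T,c)=T^{-\Theta(nc^2)}\qquad\text{for } n\ge2,\ c\ge3,\ T\ge(nc)^C,$$
where $C$ and the hidden constants are absolute. So the exponent is quadratic in the envy, and it improves linearly with the number of agents. The upper bound uses an efficient algorithm that does not know the distribution. The lower bound holds even for algorithms that do. Our constant $C$ is large, and we leave open the optimal probability for shorter horizons.

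For two agents we can be more precise. Let $V_2(k)$ be the optimal envy against an adaptive adversary with $k$ items, and fix a real $\kappa\in(k,k+1)$. By Theorem 5, the optimal envy at failure probability $T^{-\kappa}$ lies between $V_2(k)-o(1)$ and $V_2(k)+1+o(1)$. Theorem 1 shows that $V_2(k)\sim\zeta\sqrt k$ for an explicit $\zeta\approx0.612$. Together, these give the leading constant $1/\zeta^2\approx2.67$ in the exponent.

Independence across agents is needed. If only the value *vectors* are i.i.d., then for fixed $n$ and $\varepsilon>0$ an adversary can force envy $\Omega(\sqrt{\log T/\log\log T})$ with probability $T^{-\varepsilon}$ (Theorem 2). This is the order that appears in the discrepancy lower bound.

Finally, Theorem 6 treats the smallest possible envy. For every distribution, bounded or not, it gives envy-freeness up to one item (EF1), and exact envy-freeness when $n\mid T$, with probability $1-(n+\log T)^{O(1)}/T$.

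**Table 1: Summary of the main bounds.**

| Quantity | Previous work | This paper |
|---|---|---|
| $\delta_n(T,c)$, for $c\ge3$ and $T\ge(nc)^C$ | $O(T^{-(c-1)/2})$, for fixed integers $n,c$ | $T^{-\Theta(nc^2)}$ [Thm. 4] |
| $\delta_2(T,c)$, for $c\to\infty$ and $c=T^{o(1)}$ | – | $T^{-(1+o(1))c^2/\zeta^2}$ [Thm. 5] |
| $V_2(k)$ | $O(\sqrt k)$, and $\Omega(k^{r/2})$ for $r<1$ | $\zeta\sqrt k+O(\log k)$ [Thm. 1] |

### 1.2 Technical overview: reducing to an adaptive adversary

Suppose each value is nonzero with probability $1/T$. Then an item that two given agents both want appears with probability about $1/T$. With probability about $T^{-k}$ there are $k$ such items, and their values happen to be those an adaptive adversary would choose. This gives the lower bound.

The upper bound shows that no distribution is much worse. We split time into blocks of $n$ items and greedily *nominate* a different agent for each item in a block. If the distribution is spread out, following the nominations is envy-free by a wide margin. Otherwise almost all values are very close to one number $m$, and the remaining values are rare outliers.

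An item with a single outlier is harmless. We give it to the agent concerned if her value is high, and keep it from her if it is low. This disturbs the bundle sizes, which matter when $m>0$, but a short final phase repairs them.

This leaves items with several outliers, and outliers that arrive very early or very late. We pass these items to an algorithm designed for adaptive adversaries. Each one costs the adversary a factor of nearly $1/T$ in probability.

### 1.3 Technical overview: the adaptive game

For two agents, the game reduces to a one-dimensional recursion that approximates a nonlinear heat equation. We find an explicit self-similar solution and bound the approximation error.

For $n$ agents, general adaptive bounds lose logarithmic factors in $n$. We avoid this loss because the adversary pays for every outlying *value*. After centering, the items that reach the adaptive algorithm therefore have small total squared Euclidean norm, and we balance them in that norm.

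### 1.4 Related work

**Stochastic fair division.** Dickerson et al. [2014] and Manurangsi and Suksompong [2021] find envy-free allocations for fixed distributions. Bansal et al. [2020] point out the difficulty caused by distributions that depend on $T$. The closest work is Halpern et al. [2025], from whom we take the model, the use of quantiles, and the idea of a corrective final phase. Offline, Benadè et al. [2024a] obtain envy-freeness with probability $1-\tilde O(1/T)$ for fixed $n\mid T$, in part by giving away each agent's worst items. Theorem 6 matches this rate online when values are identically distributed.

**Online fair division.** Against an adaptive adversary, Benadè et al. [2024b] prove envy bounds of $\tilde O(\sqrt{T/n})$ and $\Omega((T/n)^{r/2})$ for every $r<1$. Neoh and Teh [2026] combine such an upper bound with approximate proportionality, given predictions. Against an oblivious adversary, even approximate EF1 cannot be guaranteed with high probability [Chen and Long, 2026; Cohen et al., 2026].

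**Online vector balancing.** Algorithms with subgaussian prefix sums [Kulkarni et al., 2024; Halpern et al., 2025; Aden-Ali, 2026] yield envy tails of order $e^{-\Omega_n(c^2)}$, which do not decrease with $T$. The first two of these papers obtain oblivious lower bounds by guessing the play of an adaptive adversary, and Lemma 3 adapts this idea. The binary tree in Lemma 2 follows Alweiss et al. [2021] and Bansal et al. [2021]. Our approach to Theorem 1 is inspired by Kohn and Serfaty [2006], who connected the balancing game of Spencer [1977] to motion by curvature.

## 2 Preliminaries

**Online envy minimization.** An allocation $A=(A_1,\dots,A_n)$ partitions the items, and $v_i(S)=\sum_{t\in S}v_{i,t}$. Write $\mathsf{Envy}_{i,j}=v_i(A_j)-v_i(A_i)$. The envy of $A$ is $\max_{i,j}\mathsf{Envy}_{i,j}\ge0$, and $A$ is *envy-free* if this is zero. It is *EF1* if every positive $\mathsf{Envy}_{i,j}$ can be eliminated by removing one item from $A_j$. Algorithms know $n$ and $T$, and all guarantees concern the final allocation.

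**Adversary models.** An *i.i.d. adversary* picks a distribution $\mathcal D$ on $[0,1]$, and all $nT$ values are independent draws from it. We define
$$\delta_n(T,c)=\sup_{\mathcal D}\ \inf_{\mathcal A}\ \Pr[\mathcal A\text{ ends with envy}>c],$$
where $\mathcal A$ ranges over randomized online algorithms.

An *adaptive adversary* picks each item in $[0,1]^n$ after seeing the earlier decisions. Let $V_n(k)$ be the minimax envy of this game with $k$ items. By backward induction, both players have optimal deterministic strategies. An optimal algorithm also guarantees envy at most $V_n(k)$ on shorter sequences, since these can be padded with worthless items.

### 2.1 Other technical preliminaries

**Quantiles.** Our algorithms break ties between values by attaching an independent uniform tag $U\in[0,1]$ to each value $v$. If $F$ is the distribution function of $\mathcal D$, the *quantile* of $v$ is $Q=F(v^-)+U\,(F(v)-F(v^-))$. The quantiles $Q_{i,t}$ are i.i.d. uniform. Almost surely $v_{i,t}=F^{-1}(Q_{i,t})$, and comparing tagged values is the same as comparing quantiles.

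**Inequalities.** If $Y$ is a sum of independent indicators and $a>0$, then $\Pr[Y\ge a]\le(e\,\mathbb EY/a)^a$ (Chernoff). Two bounded nondecreasing functions of one random variable have nonnegative covariance (Chebyshev's association inequality). Logarithms are natural, and $\tilde O$ hides powers of $\log T$.

**The constant $\zeta$.** Let $Z$ be standard Gaussian, with density $\varphi$ and tail $\bar\Phi(z)=\Pr[Z>z]$. We define $\zeta\approx0.612$ by
$$\varphi(\zeta)=2\zeta\,\bar\Phi(\zeta).$$
Equivalently, $\mathbb E[Z-\zeta\mid Z>\zeta]=\zeta$. The left side of this equation is positive and decreasing in $\zeta$, so there is exactly one solution.

## 3 Performance against an adaptive adversary

This section proves the two adaptive bounds that we need. The proof of Lemma 1 is in Appendix A.

### 3.1 Optimal envy for two agents

**Lemma 1.** *There is an even $C^2$ function $G:\mathbb R\to\mathbb R$ with $G(0)=\zeta$ and*
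$$G(u)-uG'(u)=\frac{G''(u)}{(1+|G'(u)|)^2}.$$
*It satisfies $0\le G(u)-|u|\le\zeta$, $|G'|\le1$, and $0\le G''\le5$. Moreover, $G''$ is Lipschitz and $u^2G''(u)$ is bounded.*

**Theorem 1.** *For $k\ge2$, $V_2(k)=\zeta\sqrt k+O(\log k)$. The same estimate holds if every item must have value $1$ for at least one agent.*

*Proof.* Put $s=\frac12(\mathsf{Envy}_{2,1}-\mathsf{Envy}_{1,2})$ and $r=\frac12(\mathsf{Envy}_{2,1}+\mathsf{Envy}_{1,2})$. The larger of the two pairwise envies is $|s|+r$. An item with values $(x,y)$ moves $(s,r)$ by $\pm(\alpha,\beta)$, where $\alpha=(x+y)/2$, $\beta=(y-x)/2$, and the algorithm picks the sign. The possible moves are those with $|\beta|\le\alpha\le1-|\beta|$. Define
$$(\mathcal Sf)(s)=\max_{|\beta|\le\alpha\le1-|\beta|}\ \min\{f(s+\alpha)+\beta,\ f(s-\alpha)-\beta\}.$$
Let $f_0(s)=|s|$. By backward induction, the minimax value of $|s|+r$ is $(\mathcal S^kf_0)(0)$. This is nonnegative, so it equals $V_2(k)$. Note also that $\|\mathcal Sf-\mathcal Sg\|_\infty\le\|f-g\|_\infty$.

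**One step.** Suppose that $|f'|\le1$, that $0\le f''\le1$, and that $f''$ is $L$-Lipschitz. We claim that
$$\left\|\mathcal Sf-f-\frac{f''}{2(1+|f'|)^2}\right\|_\infty\le\frac L6.\tag{1}$$
Fix $s$, and let $p=f'(s)$, $q=f''(s)$, and $\alpha_0=1/(1+|p|)$. By Taylor's theorem, the minimum in the definition of $\mathcal S$ is within $L/6$ of
$$f(s)-|p\alpha+\beta|+q\alpha^2/2.$$
At the feasible move $(\alpha_0,-p\alpha_0)$, this expression equals $f(s)+q\alpha_0^2/2$. No move with $\alpha\le\alpha_0$ gives more. Neither does a move with $\alpha>\alpha_0$, because then
$$|p\alpha+\beta|\ge|p|\alpha-(1-\alpha)=(1+|p|)(\alpha-\alpha_0)\ge q(\alpha^2-\alpha_0^2)/2.$$
This proves (1).

**Many steps.** Let $W_\tau(s)=\sqrt\tau\,G(u)$, where $u=s/\sqrt\tau$. By Lemma 1,
$$\partial_\tau W_\tau=\frac{G-uG'}{2\sqrt\tau}=\frac{W_\tau''}{2(1+|W_\tau'|)^2},\qquad \partial_\tau^2W_\tau=\frac{u^2G''-(G-uG')}{4\tau^{3/2}}=O(\tau^{-3/2}),$$
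uniformly in $s$. For $\tau\ge25$, inequality (1) applies to $W_\tau$ with $L=O(1/\tau)$. Hence $\|\mathcal SW_\tau-W_{\tau+1}\|_\infty=O(1/\tau)$. Since $\|f_0-W_{25}\|_\infty\le5\zeta$, summing the errors gives
$$\|\mathcal S^kf_0-W_{k+25}\|_\infty=O(\log k).$$
The first statement follows because $W_{k+25}(0)=\zeta\sqrt{k+25}$.

The move $(\alpha_0,-p\alpha_0)$ satisfies $\max(x,y)=\alpha+|\beta|=1$. So (1), and with it the whole argument, remains valid when the adversary is restricted to such items. ∎

### 3.2 Balancing items of small total weight

For an item $v\in[0,1]^n$, let $\bar v$ be the mean of its coordinates. Its *weight* is $1+\|v-\bar v\mathbf 1\|_2^2$.

**Lemma 2.** *For every $b>0$, an efficient deterministic online algorithm has envy at most $133b+1$ on every sequence of total weight at most $nb^2$.*

*Proof.* Represent an item by $z=(\bar v,\ v-\bar v\mathbf 1)/b\in\mathbb R^{n+1}$, so that $\sum\|z\|_2^2\le n$. Fewer than $n$ items have $\|z\|_2>1$. We give these to distinct agents, which creates envy at most $1$. For every other item, let $y=(z,\|z\|_2^2)$, and note that $\|y\|_2^2\le2\|z\|_2^2$.

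Build a binary tree whose leaves are the agents. A node $u$ with $g_u\ge2$ leaves has a left child with $\lceil g_u/2\rceil$ leaves and a right child with the rest. Each child thus has between $g_u/3$ and $2g_u/3$ leaves. Items travel from the root to a leaf. Let $Y_u$ be the sum of the vectors $y$ that have passed through $u$. For an internal node, put $\alpha_u=\lceil g_u/2\rceil/g_u$ and $d_u=Y_{\mathrm{left}(u)}-\alpha_uY_u$.

At $u$, send the item to the child that minimizes the new $\|d_u\|_2$. Going left adds $(1-\alpha_u)y$ to $d_u$, and going right adds $-\alpha_uy$. If we went left with probability $\alpha_u$, the expected increase in $\|d_u\|_2^2$ would be $\alpha_u(1-\alpha_u)\|y\|_2^2\le\|z\|_2^2/2$. The greedy choice does at least as well.

At the end, let $a_u=Y_u/g_u$, and let $w$ be the largest last coordinate of any $a_u$. Then $\|d_u\|_2^2\le g_uw/2$. For a child $u'$ of $u$,
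$$\|a_{u'}-a_u\|_2=\|d_u\|_2/g_{u'}\le\sqrt{3w/(2g_{u'})}.$$
Summing along the path from the root, every node $u$ satisfies
$$\|a_u-a_{\mathrm{root}}\|_2\le\sqrt{3w/2}\,\sum_{h\ge0}(2/3)^{h/2}\le6.7\sqrt w.$$
The last coordinate of $a_{\mathrm{root}}$ is at most $1$. So $w\le1+6.7\sqrt w$, which gives $\sqrt w\le7$. Any two leaves therefore have $\|Y_i-Y_j\|_2\le94$. Each value $v_i$ is $b$ times the sum of two coordinates of $z$, so these items create envy at most $94\sqrt2\,b\le133b$. ∎

## 4 Performance against an i.i.d. adversary

We first prove the lower bounds, then give the reduction, and then combine the two. The proofs of Lemma 4 and Theorem 6 are in Appendix B.

### 4.1 Lower bounds

**Lemma 3.** *Let $T\ge2$ and $1\le k\le T$. Suppose an adaptive adversary can force envy above $c$ with at most $k$ items, each of the form $(x,y,0,\dots,0)$ with $x,y\in\Gamma=\{1/N,2/N,\dots,1\}$. Then:*

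*(a) $\delta_n(T,c)\ge4^{-n}(kN^2T)^{-k}$.*

*(b) For $T$ i.i.d. vectors from a suitable distribution on $[0,1]^n$, every online algorithm has envy above $c$ with probability at least $\frac14(kN^2)^{-k}$.*

*Proof.* By conditioning on its coins, we may assume that the algorithm is deterministic. For each $k$-element set $I\subseteq[T]$, let the adversary play at the times in $I$ until it stops, and present worthless items at all other times. This produces a fixed input on which the algorithm has envy above $c$. An input with $\ell$ nonzero items arises from at most $T^{k-\ell}$ sets $I$.

For (a), let each value be uniform on $\Gamma$ with probability $1/T$, and zero otherwise. An input produced above with $\ell$ nonzero items has probability at least
$$(1-1/T)^{nT}(NT)^{-2\ell}\ge4^{-n}(NT)^{-2k}\,T^{k-\ell}.$$
The failure probability is thus at least $\binom Tk4^{-n}(NT)^{-2k}$, and $\binom Tk\ge(T/k)^k$.

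For (b), let each vector be uniform on $\Gamma^2\times\{0\}^{n-2}$ with probability $1/T$, and zero otherwise. The same input now has probability at least $\frac14(N^2T)^{-k}\,T^{k-\ell}$, and we sum as before. ∎

**Theorem 2.** *There is an absolute constant $C'$ such that the following hold for $n\ge2$, $c\ge1$, and $T\ge C'nc^2$.*

*(a) $\delta_n(T,c)\ge T^{-O(nc^2)}$.*

*(b) For i.i.d. vectors from a suitable distribution on $[0,1]^n$, every online algorithm has envy above $c$ with probability at least $(nc)^{-O(nc^2)}$.*

*Proof.* Take the restricted strategy of Theorem 1 with $k_0$ items, and present each value rounded to the nearest point of $\Gamma$, with $N=k_0$. Rounding changes the envy by at most $1$ and preserves values equal to $1$. For some $k_0=O(c^2)$, the rounded strategy forces envy above $c$. Necessarily $k_0>c$.

For $n$ agents, let agents $3,\dots,n$ value everything at zero, as in Benadè et al. [2024b]. Repeat each item of the strategy until agent 1 or agent 2 receives a copy. Stop when the strategy ends, or when some agent $j\ge3$ holds $3k_0$ items.

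In the first case, the envy between agents 1 and 2 exceeds $c$. In the second case, $v_1(A_j)+v_2(A_j)\ge3k_0$ while $v_1(A_1)+v_2(A_2)\le k_0$, so one of the two envies $j$ by at least $k_0>c$. At most $k=3nk_0$ items are used, and Lemma 3 gives both claims. ∎

For fixed $n$ and $\varepsilon>0$, take $c$ to be a sufficiently small multiple of $\sqrt{\log T/\log\log T}$. The probability in (b) is then at least $T^{-\varepsilon}$ for large $T$.

### 4.2 The reduction

Fix an integer $R\ge20n$ with $T\ge R^{64}$, and set
$$\eta=R^{-5},\qquad\theta=R^{-15},\qquad\Lambda=R^{12},\qquad\mu=R^{64}/T.$$
Phase 1 consists of the first $2R+1$ items, and Phase 3 of the last $M$ items. We choose $M\in[R^{13},R^{13}+n)$ so that the remaining items, which form Phase 2, split into $B$ consecutive blocks of $n$. Note that $B\ge T/(2n)$.

**Nominations.** The *nominee* of an item in a block is the agent who values it most, among those not yet nominated in that block. Nominations do not depend on who actually receives the items. Given agents $i\ne j$, let $\chi^0_t$ be $1$ if $j$ is the nominee of item $t$, $-1$ if $i$ is, and $0$ otherwise. These signs sum to zero on each block.

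**Lemma 4.** *Consider $B\ge T/(2n)$ blocks, and let $R\ge20n$. Let $f$ be nondecreasing, with range in an interval of length $b>0$. Put $\sigma_f=\mathbb E|f(Q)-f(Q')|$ for independent uniform $Q,Q'$. For each $i\ne j$, with probability at least $1-e^{-R}$,*
$$\sum_tf(Q_{i,t})\,\chi^0_t\le bR^3-\sigma_fT/R^2.$$

**Deferring to an agent.** To *defer upward* to $i$ is to give her the item. To *defer downward* to $i$ is to give the item to its nominee, unless that is $i$, in which case it goes to any other agent. Define $\chi_t$ like $\chi^0_t$, using the actual recipient. If we defer upward to $i$ and $h\ge0$, or downward to $i$ and $h\le0$, then for every $j\ne i$,
$$h\chi_t\le\min\{0,\ h\chi^0_t\}.\tag{2}$$
Indeed, deferring upward gives $\chi_t=-1$, and deferring downward gives $\chi_t\ge\max\{0,\chi_t^0\}$.

Algorithm 1 may *pool* an item. This means that the item is allocated at once by an auxiliary online algorithm $\mathcal P$, which sees only pooled items. All other items form the *main allocation*.

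> **Algorithm 1.**
>
> **Phase 1.** If the item's values differ by at most $2\theta$, give it to an agent $i$ with the smallest *load* $\ell_i$ (initially zero), and add $v_{1,t}$ to $\ell_i$. Otherwise pool it.
>
> After this phase, let $\hat m$ be the median of $v_{1,1},\dots,v_{1,2R+1}$. Call a value $v$ *near* if $|v-\hat m|\le2\theta$, and *far* if $|v-\hat m|>\eta$.
>
> **Phase 2.** An item is *special* if it has a far value and fewer than $\Lambda$ earlier items were special.
> - Give each item that is not special to its nominee.
> - If a special item has exactly one value $v_{i,t}$ that is not near, defer to $i$: upward if $v_{i,t}>\hat m$, and downward otherwise.
> - Pool every other special item.
>
> **Phase 3.** If all values are near, give the item to the agent with the fewest main items from Phases 2 and 3. Break ties by smaller load, and then by index. Otherwise pool the item.

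**Theorem 3.** *Let $k\in\{0,\dots,R\}$. For every $\mathcal D$, Algorithm 1 has envy at most $c_0+1+1/R$, except with probability at most*

*(a) $n^2e^{-R}+\mu^{k+1}$, if $\mathcal P$ has envy at most $c_0$ on all sequences of at most $k$ items;*

*(b) $n^2e^{-R}+2\mu^{k/2}$, if $\mathcal P$ has envy at most $c_0$ on all sequences of total weight at most $3k$.*

*Proof.* For independent $V,V'\sim\mathcal D$, let $m=\mathbb EV$ and $\sigma=\mathbb E|V-V'|$. By Jensen's inequality, $\mathbb E|V-m|\le\sigma$.

**Spread-out distributions.** Suppose that $\sigma T>R^{16}$. Apply Lemma 4 with $f=F^{-1}$ to all pairs. Except with probability $n^2e^{-R}$, giving every Phase 2 item to its nominee would contribute at most $R^3-R^{14}$ to each $\mathsf{Envy}_{i,j}$ with $i\ne j$. Special items change this by at most $2\Lambda$, and the other phases add at most $2R+1+M$. The total is negative, so the whole allocation is envy-free. From now on, assume that $\sigma T\le R^{16}$.

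**Few items are pooled.** Call a value $v$ an *outlier* if $|v-m|>\theta$. By Markov's inequality, this has probability $p\le R^{31}/T$. Let $s_t$ be the number of outliers of item $t$, so that $\Pr[s_t\ge s]\le(np)^s$. Let $X$ consist of the Phase 2 items with $s_t\ge2$ and the other items with $s_t\ge1$. Phases 1 and 3 contain at most $2R^{13}$ items, so
$$\mathbb E|X|\le T(np)^2+2R^{13}np\le\mu.$$
Items are independent, so a union bound over sets of $k+1$ items gives
$$\Pr[|X|>k]\le\mu^{k+1}.\tag{3}$$
Next, let $\Sigma=\sum_{t\in X}s_t\ge|X|$. Put $\lambda=\mu^{-1/2}\ge1$ and $x=np\lambda\le1/(20\sqrt T)$. Summing geometric series,
$$\mathbb E\lambda^{\Sigma}\le(1+2x^2)^T(1+2x)^{2R^{13}}\le2,\qquad\text{so}\qquad\Pr[\Sigma>k]\le2\mu^{k/2}.\tag{4}$$
An item $t\in X$ has weight at most $1+\sum_i(v_{i,t}-m)^2\le1+s_t+n\theta^2\le3s_t$.

Suppose henceforth that $|X|\le R$. Most of agent 1's Phase 1 values are then not outliers, so $|\hat m-m|\le\theta$. Hence every value that is not an outlier is near, and every near value is within $3\theta$ of $m$. A pooled item therefore has at least one outlier, and at least two if it belongs to Phase 2. So every pooled item lies in $X$.

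**Balancing the common value.** Let $N_i$ count agent $i$'s main items from Phases 2 and 3. After Phase 2, every count is at most $B+\Lambda$, and their sum is at least $nB-\Lambda$. Phase 3 has at least $M-R\ge(n+1)\Lambda$ main items, which suffices to make all counts equal. From then on, items are dealt cyclically in order of increasing load.

Fix $i\ne j$. At the end, either $N_j\le N_i$, or else $N_j=N_i+1$ and $\ell_j\le\ell_i$. Loads differ by at most $1$, so in both cases
$$\ell_j-\ell_i+m(N_j-N_i)\le1.$$
Set $\chi_t=0$ for pooled items, and let $S=\sum_{t\in\text{Phase 2}}(v_{i,t}-m)\chi_t$. In the main allocation,
$$\mathsf{Envy}_{i,j}\le\ell_j-\ell_i+m(N_j-N_i)+S+2\theta(2R+1)+3\theta M\le1+S+4R^{-2}.\tag{5}$$

**Bounding the deviations.** Let $\rho=2\eta$ if $\sigma T\le R^6$, and $\rho=1$ otherwise. Let $f(Q)$ be $F^{-1}(Q)-m$ clipped to $[-\rho,\rho]$.

Suppose that $\sigma T\le R^6$. The expected number of items with a value outside $[m-\eta/2,\,m+\eta/2]$ is at most $2nT\sigma/\eta\le\Lambda/10$. By the Chernoff bound, there are fewer than $\Lambda$ such items except with probability $e^{-R}$, and we exclude this exception. Far values lie outside that interval, so every Phase 2 item with a far value is special. Values that are not far are within $\eta+\theta\le\rho$ of $m$.

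For either choice of $\rho$, it follows that clipping does not affect Phase 2 items that are not special. We now compare $(v_{i,t}-m)\chi_t$ with $f(Q_{i,t})\chi^0_t$.

- If item $t$ is not special, the two terms are equal.
- If we defer to $i$, then (2) applies with $h=v_{i,t}-m$. The second term lies between $0$ and $h\chi^0_t$, so the first term is no larger.
- If we defer to another agent, then $v_{i,t}$ is near, and the terms differ by at most $6\theta$.
- If the item is pooled, the terms differ by at most $\rho$.

Consequently,
$$S\le\sum_tf(Q_{i,t})\chi^0_t+6\theta\Lambda+\rho R.$$
Suppose the conclusion of Lemma 4 holds for $f$. If $\sigma T\le R^6$, we take $b=4\eta$ and get $S\le4R^{-2}+6R^{-3}+2R^{-4}\le5R^{-2}$. Otherwise $b=1$ and $\sigma_f=\sigma$, so $S\le R^3-R^4+6R^{-3}+R\le0$.

**Putting it all together.** Lemma 4 for all pairs and the Chernoff bound fail with total probability at most $n^2e^{-R}$. If they hold and $|X|\le R$, then (5) bounds the envy of the main allocation by $1+9R^{-2}\le1+1/R$.

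In case (a), the event $|X|\le k$ implies both that $|X|\le R$ and that the pooled items create envy at most $c_0$. In case (b), the event $\Sigma\le k$ implies the same. Pairwise envies add over the two parts of the allocation, so (3) and (4) complete the proof. ∎

### 4.3 The optimal failure probability

**Theorem 4.** *There are absolute constants $a_1,a_2,C>0$ such that, for all $n\ge2$, $c\ge3$, and $T\ge(nc)^C$,*
$$T^{-a_1nc^2}\le\delta_n(T,c)\le T^{-a_2nc^2}.$$
*The upper bound is achieved by an efficient algorithm that knows $n$, $T$, and $c$, but not $\mathcal D$.*

*Proof.* The lower bound is Theorem 2(a). For the upper bound, take $R=\lfloor T^{1/128}\rfloor$, so that $\mu\le T^{-1/2}$. If $C$ is large enough, then $R\ge20nc^2\log T$. In particular, $n^2e^{-R}\le T^{-nc^2}$.

If $c\le1000$, let $\mathcal P$ deal items cyclically. It has envy at most $1$ on up to $n$ items. By Theorem 3(a), the total envy is at most $3$ except with probability $T^{-nc^2}+T^{-(n+1)/2}$.

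If $c>1000$, let $\mathcal P$ be the algorithm of Lemma 2 with $b=c/140$, and let $k=\lfloor nb^2/3\rfloor\ge32$. By Theorem 3(b), the total envy is at most $133b+3\le c$ except with probability $T^{-nc^2}+2T^{-k/4}$.

In both cases the failure probability is $T^{-\Omega(nc^2)}$. ∎

**Theorem 5.** *For every fixed integer $k\ge0$ and every fixed $\varepsilon>0$,*
$$\delta_2\big(T,\,V_2(k)-\varepsilon\big)=\Omega(T^{-k})\qquad\text{and}\qquad\delta_2\big(T,\,V_2(k)+1+\varepsilon\big)=\tilde O(T^{-k-1}).$$
*If $c\to\infty$ and $c=T^{o(1)}$, then $\delta_2(T,c)=T^{-(1+o(1))c^2/\zeta^2}$. The upper bounds do not require knowledge of $\mathcal D$.*

*Proof.* Rounding an optimal adversary to $\Gamma$ loses at most $k/N$ in envy. Lemma 3(a) with $N>k/\varepsilon$ therefore gives the first bound, which is trivial for $k=0$.

For the second bound, let $\mathcal P$ be optimal for $k$ items, and let $R=40+\lceil(k+2)\log T\rceil$. By Theorem 3(a), whenever $T\ge R^{64}$,
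$$\delta_2\big(T,\,V_2(k)+1+1/R\big)\le4T^{-k-2}+(R^{64}/T)^{k+1}.\tag{6}$$

For the last statement, use (6) with the largest $k$ such that $V_2(k)+2\le c$. Use Lemma 3(a) with the smallest $k$ such that $V_2(k)-1>c$, and with $N=k$. By Theorem 1, both choices satisfy $k=(1+o(1))c^2/\zeta^2$. Since $k$ and $R$ are $T^{o(1)}$, both bounds equal $T^{-(1+o(1))k}$. ∎

### 4.4 Envy-freeness and EF1

Nominations also give a guarantee that uses only comparisons between values.

**Theorem 6.** *There is an efficient online algorithm with the following property. For every distribution $\mathcal D$ on $[0,\infty)$, with probability at least $1-(n+\log T)^{O(1)}/T$, its allocation is EF1, and is envy-free if $n\mid T$. The algorithm does not know $\mathcal D$.*

Divisibility is necessary for envy-freeness when all values equal $1$. For fixed $n$, the failure probability for envy-freeness is optimal up to logarithmic factors, even offline (compare Benadè et al. [2024a]). Indeed, take Bernoulli$(1/T)$ values. With probability $\Omega(1/T)$, agents 1 and 2 each want exactly one item, and it is the same item.

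## A Missing proofs from Section 3

### A.1 Proof of Lemma 1

For $z\ge\zeta$, define
$$P(z)=\bar\Phi(z)/\bar\Phi(\zeta),\qquad H(z)=\varphi(z)/\bar\Phi(\zeta),\qquad g(z)=H(z)-zP(z).$$
Then $P'=-H$, $H'=-zH$, and $g'=-P$. Also $P(\zeta)=1$ and $H(\zeta)=2\zeta$, so $g$ decreases from $\zeta$ to $0$.

Let $u=(z-g(z))/2$. It increases from $0$ to $\infty$, with $du/dz=(1+P)/2\in[\frac12,1]$. Define $G(\pm u)=(z+g(z))/2$. Then $G(0)=\zeta$ and $G(u)-u=g\in[0,\zeta]$. For $u\ge0$, the chain rule gives
$$G'=\frac{1-P}{1+P},\qquad G''=\frac{4H}{(1+P)^3},\qquad G-uG'=\frac{g+zP}{1+P}=\frac H{1+P}.$$
Since $1+G'=2/(1+P)$, the differential equation holds. Since $G'(0)=0$, the even extension is $C^2$. Clearly $|G'|\le1$ and $0\le G''\le4H\le8\zeta<5$.

Finally, $dG''/dz=-4zH/(1+P)^3+12H^2/(1+P)^4$ is bounded, so $G''$ is Lipschitz. The quantity $u^2G''\le z^2H$ is bounded as well. ∎

## B Missing proofs from Section 4

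### B.1 Proof of Lemma 4

Number the items of one block $1,\dots,n$, and let $\bar f=\mathbb Ef(Q)$. The block contributes
$$Y=\sum_{t=1}^nf(Q_{i,t})\chi^0_t=\sum_{t=1}^n\big(f(Q_{i,t})-\bar f\big)\chi^0_t.$$
Fix all quantiles except $Q_{i,t}$. The indicator that $i$ is nominated for item $t$ is nondecreasing in $Q_{i,t}$, and the indicator that $j$ is nominated is nonincreasing. By the association inequality, each of these two parts of $\chi_t^0$ makes a nonpositive contribution to the expectation of the centered sum.

The first item is nominated for the agent with the largest of $n$ quantiles. Keeping only the part in which this agent is $i$,
$$-\mathbb EY\ge\frac1n\Big(\mathbb Ef\big(\max_aQ_{a,1}\big)-\bar f\Big)\ge\frac1n\Big(\mathbb E\max\{f(Q),f(Q')\}-\bar f\Big)=\frac{\sigma_f}{2n}.$$
Since $Y$ is a difference of two values of $f$, we have $|Y|\le b$. Also $\mathbb E|Y|\le n\,\mathbb E|f(Q)-\bar f|\le n\sigma_f$. Thus $\mathbb EY^2\le bn\sigma_f$.

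Let $\lambda=1/(4n^2b)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{\lambda Y}\le e^{-\lambda\sigma_f/(4n)}$. The blocks are independent. So by Markov's inequality, with probability at least $1-e^{-R}$ their total contribution is at most
$$4n^2bR-B\sigma_f/(4n)\le bR^3-\sigma_fT/R^2.\qquad∎$$

### B.2 Proof of Theorem 6

Let $R=20n+\lceil5\log T\rceil$. We may assume that $T\ge R^{64}$, since otherwise the claim is trivial. Choose $M\in[R^{13},R^{13}+n)$ with $n\mid T-M$, and compute nominees for the first $T-M$ items.

**The algorithm.** Item $t$ gets the flag "high for $i$" if $Q_{i,t}$ is among the $R^6$ largest of $Q_{i,1},\dots,Q_{i,t}$. It gets the flag "low for $i$" if $Q_{i,t}$ is among the $R^6$ smallest. For $t\le T-M$, if the item has exactly one flag, defer to the corresponding agent: upward if the flag is high, and downward if it is low. Otherwise give the item to its nominee. Give each of the last $M$ items to an agent with the fewest items.

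**Good events.** Write $d(q)=T\min\{q,1-q\}$, and call a quantile $Q$ *extreme* if $d(Q)\le R^{16}$. Let $f_q$ be the indicator of $[q,1]$, so that $\sigma_{f_q}T=2q(1-q)T\ge d(q)$. The *grid* consists of the multiples of $T^{-3}$ in $[0,1]$. Consider the following events.

1. The conclusion of Lemma 4 holds for $f_q$, for all pairs of agents and all grid points $q$. No grid cell contains two quantiles of the same agent.
2. Each agent has at most $R^6$ quantiles with $d(Q)\le R^5$.
3. At most $R^{12}$ items are flagged.
4. None of the last $M$ items has an extreme quantile. If $Q_{i,t}$ is extreme and above $1/2$, item $t$ has no flag other than "high for $i$". If it is extreme and below $1/2$, the item has no flag other than "low for $i$".

Event 1 fails with probability at most $n^2(T^3+1)e^{-R}+n/T$. Event 2 fails with probability at most $ne^{-R}$, by the Chernoff bound.

The ranks of $Q_{i,t}$ among $Q_{i,1},\dots,Q_{i,t}$ are independent and uniform on $[t]$, a standard property of random permutations. So each flag has probability at most $R^6/t$, and at most $2nR^6(1+\log T)\le R^8$ items are flagged in expectation. By the Chernoff bound, event 3 fails with probability at most $e^{-R}$.

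For event 4, the flags of other agents are independent of $Q_{i,t}$. By the association inequality, an extremely high $Q_{i,t}$ is negatively correlated with the flag "low for $i$", and likewise with the roles reversed. So event 4 fails with probability at most
$$\frac{2nR^{16}}T\left(M+\sum_{t\le T}\frac{2nR^6}t\right)\le\frac{R^{30}}T.$$
All four events hold with probability at least $1-R^{31}/T$, and we assume that they do.

**Comparing bundles.** By event 3, no bundle exceeds the average size by more than $R^{12}$ at time $T-M$. Since $M\ge nR^{12}$, the final sizes differ by at most one, and they are equal if $n\mid T$.

Fix $i\ne j$, and let $\Delta=|A_j|-|A_i|$ and $\Delta_+=\max\{\Delta,0\}$. We claim that, for every grid point $q$,
$$\sum_{t\le T}f_q(Q_{i,t})\chi_t\le\Delta_+.\tag{7}$$
If $d(q)>R^{16}$, events 1 and 3 bound the sum by $R^3-R^{14}+2R^{12}+M<0$.

Otherwise, let $h=f_q$ if $q>1/2$, and $h=f_q-1$ if $q<1/2$. Since $\sum_t\chi_t=\Delta$, it suffices to show that $\sum_th(Q_{i,t})\chi_t\le0$. Only extreme quantiles contribute to this sum. By event 4, each contributing item has $t\le T-M$, and either goes to its nominee or is deferred to $i$ in the direction required by (2). There are two cases.

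- If $d(q)\ge R^5$, then (2) and event 1 give
$$\sum_th(Q_{i,t})\chi_t\le\sum_{t\le T-M}h(Q_{i,t})\chi^0_t=\sum_{t\le T-M}f_q(Q_{i,t})\chi^0_t\le R^3-d(q)/R^2\le0.$$
- If $d(q)<R^5$, then every contributing item is flagged, by event 2. It is therefore deferred to $i$, and its term is nonpositive by (2).

This proves (7). By event 1, every nonempty top segment of agent $i$'s ranking has the form $\{t:Q_{i,t}\ge q\}$ for a grid point $q$. So for each $\ell\le|A_j|-\Delta_+$, agent $i$ weakly prefers the $\ell$-th best item of $A_i$ to the $(\ell+\Delta_+)$-th best item of $A_j$. Values are nonnegative, so she does not envy $A_j$ once its best $\Delta_+$ items are removed. Finally, $\Delta_+\le1$, and $\Delta_+=0$ when $n\mid T$. ∎
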